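# The exponent 4/3 for generalized convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Son, Tuyen and Wen proved that an approximate Karush–Kuhn–Tucker (KKT) condition is sufficient for approximate quasi-weak Pareto optimality when the data are generalized convex. We determine how rough such data can be, assuming a Hilbert norm and generalized convexity on the whole space at every point. Every finite nonnegative combination of the data has a first-order expansion with remainder $O(\|h\|^{4/3})$ on a dense set. This order is optimal: for $m<n$ and any gauge $\omega(r)=o(r^{4/3})$, we construct $m$ strictly generalized convex objectives on $\mathbb R^n$ such that no weighted sum has remainder $O(\omega(\|h\|))$ at any point. In contrast, if $n$ of the data on $\mathbb R^n$ have independent gradients at a point, the remainder is $O(\|h\|^2)$ almost everywhere nearby. As an application, for $m<n$ the norm perturbation in the sufficiency theorem cannot in general be replaced by a $C^{1,\beta}$ perturbation with $\beta>1/3$.

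## 1 Introduction

We consider the problem

$$\operatorname{Min}_{\mathbb R^m_+}\ (f_1(x),\dots,f_m(x))\quad\text{subject to}\quad g_t(x)\le 0,\ t\in T. \tag{VP}$$

Here $X$ is a real Hilbert space, $T$ is an arbitrary, possibly empty, index set, and the *data* $f_i,g_t\colon X\to\mathbb R$ are locally Lipschitz. Son, Tuyen and Wen [18] studied (VP) in Banach spaces with an additional constraint $x\in\Omega$. We take $\Omega=X$. Their Theorem 3.3 states that, for generalized convex data, a point satisfying an approximate KKT condition is a weakly Pareto solution once small multiples of the distance to that point are added to the objectives.

For convex data more is true. The Lagrangian lies above its tangent planes, so a linear perturbation suffices. A continuous convex function also agrees with its tangent plane up to $O(\|h\|^2)$, almost everywhere in $\mathbb R^n$ [1] and on a dense subset of a Hilbert space [11]. We ask how much of this survives under generalized convexity.

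The notion used in [18] goes back to Chuong and Kim [3, 4]. It is a form of Hanson's invexity [13] in which the kernel is no longer than the displacement. Invexity alone gives no estimate of the above kind, since every $C^1$ function without stationary points is invex; see [17] for a recent account. It is noted in [18, Remark 3.3] that generalized convex functions need not be convex, but we know of no quantitative regularity result for this class.

The closest work concerns the infinity Laplacian. As we shall see, generalized convex functions satisfy the comparison with cones from above of Crandall, Evans and Gariepy [8]. The exponent $4/3$ appears in that theory through Aronsson's function $|x_1|^{4/3}-|x_2|^{4/3}$ [2]. That function is smooth off the axes, whereas our examples are rough at every point.

For data that are generalized convex at every point, we prove the following.

1. Each finite nonnegative combination of the data has a first-order expansion with remainder $O(\|h\|^{4/3})$ on a dense set (Theorem 3.1).
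2. No smaller remainder is possible. Any $m<n$ smooth objectives on $\mathbb R^n$ with positive definite Hessians have arbitrarily small strictly generalized convex perturbations for which a prescribed remainder $o(\|h\|^{4/3})$ fails everywhere outside the original weakly Pareto set (Theorem 3.2, our main result). That set can be empty.
3. Near a point of $\mathbb R^n$ where $n$ of the data have independent gradients, the remainder is $O(\|h\|^2)$ almost everywhere (Theorem 3.3).

Section 2 contains definitions and auxiliary facts. The three theorems are proved in Section 3. Section 4 applies them to the sufficiency theorem of [18].

## 2 Preliminaries

### 2.1 Generalized convexity

We write $\partial$ for the Clarke subdifferential [5] and $B(x,r)$ for the closed ball. The space $\mathbb R^n$ carries the Euclidean norm. Put $\Lambda:=\{\lambda\in\mathbb R^m_+\mid\sum_i\lambda_i=1\}$ and $f_\lambda:=\sum_i\lambda_if_i$.

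A feasible point $\bar x$ is a *weakly Pareto solution* if no feasible point has a smaller value in every objective. It is a *local* one if this holds in a neighborhood of $\bar x$. For $\xi\in\mathbb R^m_+$, it is a *$\xi$-quasi-weakly Pareto solution* if it is a weakly Pareto solution for the objectives $f_i+\xi_i\|\cdot-\bar x\|$.

The next definition is [18, Definition 3.1] with $\Omega=X$, imposed at every point.

**Definition 2.1.** The data are *generalized convex* if, for all $x,y\in X$ and all choices of $p_i\in\partial f_i(x)$ and $q_t\in\partial g_t(x)$, there is $\nu\in X$ with $\|\nu\|\le\|y-x\|$ and

$$f_i(y)-f_i(x)\ge\langle p_i,\nu\rangle\quad(1\le i\le m),\qquad g_t(y)-g_t(x)\ge\langle q_t,\nu\rangle\quad(t\in T).$$

They are *strictly generalized convex* if the inequalities for the $f_i$ can be made strict whenever $y\ne x$.

For a $C^1$ function $\varphi$, put

$$R_\varphi(x,y):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle,$$

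$$E_\varphi(x,y):=\varphi(y)-\varphi(x)+\|\nabla\varphi(x)\|\,\|y-x\|.$$

If $r:=\|y-x\|>0$ and $\nabla\varphi(x)=se$ with $s\ge0$ and $\|e\|=1$, expanding the square gives

$$E_\varphi(x,y)=R_\varphi(x,y)+\frac{s}{2r}\|y-x+re\|^2. \tag{1}$$

**Lemma 2.1.** (i) *If the data are generalized convex, then each finite nonnegative combination $\varphi$ of them satisfies*

$$\varphi(x)-\varphi(y)\le\|p\|\,\|x-y\|\qquad\text{for all }x,y\in X,\ p\in\partial\varphi(x). \tag{2}$$

(ii) *Let $X=\mathbb R^n$, $T=\emptyset$ and $f_i\in C^1$. If $E_{f_\lambda}(x,y)>0$ for all $\lambda\in\Lambda$ and $x\ne y$, then the data are strictly generalized convex.*

*Proof.* (i) By the Clarke sum rule, $p$ is the corresponding combination of subgradients of the data. Hence $\varphi(y)-\varphi(x)\ge\langle p,\nu\rangle\ge-\|p\|\|y-x\|$.

(ii) By the minimax theorem,

$$\max_{\|\nu\|\le\|y-x\|}\ \min_{\lambda\in\Lambda}\big[f_\lambda(y)-f_\lambda(x)-\langle\nabla f_\lambda(x),\nu\rangle\big]=\min_{\lambda\in\Lambda}E_{f_\lambda}(x,y)>0.\qquad\square$$

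### 2.2 Expansions

A *gauge* is a nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$. We say that $\varphi$ has an *expansion of order $\omega$* at $x$ if, for some $p\in X$,

$$\varphi(x+h)=\varphi(x)+\langle p,h\rangle+O(\omega(\|h\|))\qquad\text{as }h\to0.$$

We use two published results besides Ekeland's principle [10] and the basic calculus of [5].

**Lemma 2.2** (proximal density theorem; see [6, Chapter 1, Theorem 3.1]). *Let $\varphi\colon X\to\mathbb R$ be continuous. For each $x$ in a dense subset of $X$, there are $p\in X$ and $K>0$ such that*

$$\varphi(x+h)\le\varphi(x)+\langle p,h\rangle+K\|h\|^2\qquad\text{for all small }h. \tag{3}$$

**Lemma 2.3** (see [12]). *Let $\mathbb A$ be a homogeneous first-order linear differential operator with constant coefficients, acting on maps from $\mathbb R^n$, $n\ge2$, to a finite-dimensional space. Assume that its distributional null space is finite-dimensional. If $\Gamma$ is locally integrable on an open set and $\mathbb A\Gamma$ is a locally finite measure there, then for almost every $a$ in that set,*

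$$r^{-n}\int_{B(a,r)}\|\Gamma(b)-\Gamma(a)\|\,db=O(r)\qquad\text{as }r\to0.$$

The result in [12] is stronger: it gives $L^{n/(n-1)}$-differentiability almost everywhere. The version on open sets follows by multiplying $\Gamma$ by a cutoff function.

## 3 Regularity of generalized convex data

We first show that (2) implies comparison with cones. Estimates such as (ii) below are standard consequences of that property; see [8].

**Lemma 3.1.** *Let $\varphi$ be locally Lipschitz and satisfy (2).*

(i) *If $S:=\sup_{B(y,\rho)}\varphi<\infty$, then*

$$\varphi(z)-\varphi(y)\le\frac{S-\varphi(y)}{\rho}\,\|z-y\|\qquad\text{for }z\in B(y,\rho).$$

(ii) *If $\varphi$ is Lipschitz on $B(x,2\rho)$ and $p\in\partial\varphi(x)$, then $\sup_{B(x,\rho)}\varphi\ge\varphi(x)+\rho\|p\|$.*

(iii) *If $\varphi$ is Fréchet differentiable at $x$, then $\partial\varphi(x)=\{\nabla\varphi(x)\}$.*

*Proof.* Write $\sigma_\rho(y):=(\sup_{B(y,\rho)}\varphi-\varphi(y))/\rho$.

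(i) The function $k(z):=\varphi(z)-\varphi(y)-\sigma_\rho(y)\|z-y\|$ is nonpositive on the boundary of the ball. Suppose that $k(z_0)>0$ at a point of the ball, and take $0<\varepsilon<k(z_0)/\rho$.

Ekeland's principle gives a point $z$ with $k(z)\ge k(z_0)$ that maximizes $k-\varepsilon\|\cdot-z\|$ on the ball. This point is interior, so some $p\in\partial\varphi(z)$ has $\|p\|\le\sigma_\rho(y)+\varepsilon$. Then (2) yields $k(z)\le\varepsilon\rho<k(z_0)$, a contradiction.

(ii) The function $\sigma_\rho$ is continuous at $x$. By (i), the Clarke directional derivative satisfies $\varphi^\circ(x;d)\le\sigma_\rho(x)\|d\|$. Thus $\|p\|\le\sigma_\rho(x)$.

(iii) Letting $\rho\to0$ in (ii) gives $\|p\|\le\|\nabla\varphi(x)\|$ for all $p\in\partial\varphi(x)$, and (2) gives the reverse inequality. A convex subset of a sphere in a Hilbert space has at most one point. $\square$

**Theorem 3.1.** *Let the data of (VP) be generalized convex, and let $\varphi$ be a finite nonnegative combination of them. Then $\varphi$ has an expansion of order $r^{4/3}$ at every point where (3) holds, and hence on a dense subset of $X$.*

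*Proof.* Assume (3) with $x=0$ and $\varphi(0)=0$. Then $p\in\partial\varphi(0)$, and only a lower estimate is needed. If $p=0$, then $\varphi\ge0$ by (2). Otherwise write $p=se$ with $s>0$ and $\|e\|=1$.

Let $h\neq0$ be small and put $\rho:=\|h\|^{2/3}$. By Lemma 3.1(ii), there is $z$ with $\|z\|\le\rho$ and $\varphi(z)\ge s\rho-K\rho^2$. By (3), $\langle p,z\rangle\ge s\rho-2K\rho^2$. Hence

$$\|z-\rho e\|^2\le2\rho^2-2\rho\langle e,z\rangle\le4K\rho^3/s.$$

Since $\|h\|^2=\rho^3$, we have $z\ne h$ for small $h$, and

$$\|z-h\|\le\frac{\|z-h\|^2+\rho^2}{2\rho}\le\rho-\frac{\langle z,h\rangle}{\rho}+\frac{\|h\|^2}{2\rho}=\rho-\langle e,h\rangle+O(\rho^2).$$

Let $S$ be the supremum of $\varphi$ on $B(h,2\|z-h\|)$, a subset of $B(0,5\rho)$. By (3),

$$S\le\langle p,h\rangle+2s\|z-h\|+25K\rho^2\le2s\rho-\langle p,h\rangle+O(\rho^2).$$

Lemma 3.1(i), applied to this ball, gives

$$\varphi(h)\ge2\varphi(z)-S\ge\langle p,h\rangle-O(\rho^2).$$

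As $\rho^2=\|h\|^{4/3}$, the proof is complete. $\square$

**Remark 3.1.** The use of a nearly maximal point on a ball follows the blow-up argument of Crandall and Evans [7].

Some assumption on the norm is needed. On $\mathbb R^2$ with the $\ell_1$ norm, $\varphi(x)=w(x_1)+x_2$ is generalized convex for every $1$-Lipschitz function $w$: take $\nu=(0,\varphi(y)-\varphi(x))$.

We now show that the order in Theorem 3.1 is optimal. Let $\|W\|_{1,1/3}$ be the sum of $\sup|W|$, $\sup\|\nabla W\|$ and the $\frac13$-Hölder seminorm of $\nabla W$.

**Theorem 3.2.** *Let $1\le m<n$, and let $f^0_1,\dots,f^0_m\in C^\infty(\mathbb R^n)$ have positive definite Hessians everywhere. Put*

$$U:=\{x\in\mathbb R^n\mid\nabla f^0_\lambda(x)\ne0\text{ for all }\lambda\in\Lambda\}.$$

*Let $\eta>0$, and let $\omega$ be a gauge with $\omega(r)/r^{4/3}\to0$ as $r\to0$. Then there is a $C^1$ function $W$ with $\|W\|_{1,1/3}\le\eta$ such that the unconstrained problem with objectives $f_i:=f^0_i+W$ has the following properties.*

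(i) *Its data are strictly generalized convex.*

(ii) *No $f_\lambda$, $\lambda\in\Lambda$, has an expansion of order $\omega$ at any point of $U$.*

(iii) *There is a Lebesgue null set $Z$ with this property: if $x\in U\setminus Z$ and $\pi$ has an expansion of order $\omega$ at $x$, then $x$ is not a local weakly Pareto solution for $(f_1+\pi,\dots,f_m+\pi)$.*

The set $U$ is open. It is the complement of the weakly Pareto set of the unperturbed problem.

We build $W$ by successively adding localized plane waves, in the manner of Nash [16]. Separating overlapping waves by parity classes is a device also used in [9]. Our waves have height proportional to $\ell^2$, extent $\ell$ and wavelength $\ell^{3/2}$, and they oscillate orthogonally to all $m$ gradients.

For $0<\alpha\le1$, call $W\in C^\infty_c(U)$ *$\alpha$-admissible* if, for every $\lambda\in\Lambda$, the gradient of $f^0_\lambda+W$ has no zero in $U$ and

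$$E_{f^0_\lambda+W}\ge\alpha R_{f^0_\lambda}\quad\text{on }\mathbb R^n\times\mathbb R^n. \tag{4}$$

By (1), the zero function is $1$-admissible. For any function $W$, put

$$\Delta_W(y,h):=\sum_{\pm}\ \max_i\big[(f^0_i+W)(y\pm h)-(f^0_i+W)(y)\big].$$

Then

$$\Delta_{W+w}(y,h)=\Delta_W(y,h)+w(y+h)+w(y-h)-2w(y). \tag{5}$$

**Lemma 3.2.** *There are positive constants $c,L,C_n$, depending only on $n$, with the following property. Let $W$ be $\alpha$-admissible, let $0<\alpha'<\alpha$, and let $K\subset U$ be compact. If $\varepsilon>0$ is small enough, then for all sufficiently small $u>0$ there is $w\in C_c^\infty(U)$ such that:*

(a) *$\sup|w|\le C_n\varepsilon u^{4/3}$ and $\|w\|_{1,1/3}\le C_n\varepsilon$;*

(b) *$W+w$ is $\alpha'$-admissible;*

(c) *for each $x\in K$ there are $x'\in B(x,Lu)$ and $h\in B(0,Lu)$ with*

$$\Delta_{W+w}(y,h)\le-c\,\varepsilon u^{4/3}\qquad\text{for all }y\in B(x',cu).$$

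*Proof.* Choose $0<d\le1$ such that $K':=K+B(0,2d)\subset U$. Put $\ell:=u^{2/3}$, and assume $\varepsilon\le1$ and $2\sqrt n\,\ell\le d$. Constants denoted by $C$ may depend on $n,f^0,W,\alpha,K,d$, but not on $\varepsilon$, $\ell$ or $\lambda$.

*Construction.* Fix $\chi\in C^\infty_c((-1,1)^n)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^n$. Let $Q$ be the finite set of $q\in\ell\mathbb Z^n$ whose cube $q+(-\ell,\ell)^n$ meets $K$.

Number the classes of $\mathbb Z^n$ modulo $2$ from $1$ to $2^n$, and let $N_q$ be the number of the class of $q/\ell$. The cubes containing a given point have distinct numbers, so there are at most $2^n$ of them.

Since $m<n$, for each $q\in Q$ there is a unit vector $v_q$ orthogonal to all the vectors $\nabla(f^0_i+W)(q)$. Define

$$w(x):=\varepsilon\ell^2\sum_{q\in Q}\chi\Big(\frac{x-q}{\ell}\Big)\cos\frac{N_q\langle v_q,x\rangle}{u}.$$

Its support lies in $K+B(0,d)$.

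*Proof of* (a). Differentiation gives $|w|\le C_n\varepsilon\ell^2$, $\|\nabla w\|\le C_n\varepsilon\ell^{1/2}$ and, on the support of $w$,

$$|\nabla^2w(x)[z,z]|\le C_n\varepsilon\max_q\Big(\|z\|^2+\frac{\langle v_q,z\rangle^2}{\ell}\Big). \tag{6}$$

The maximum is over the cubes containing $x$. Therefore

$$\|\nabla w(x)-\nabla w(y)\|\le C_n\varepsilon\min\{u^{1/3},\,u^{-2/3}\|x-y\|\}\le C_n\varepsilon\|x-y\|^{1/3},$$

after enlarging $C_n$. This proves (a).

*Proof of* (b). Fix $\lambda\in\Lambda$, and put $\varphi:=f^0_\lambda$ and $\psi:=\varphi+W$. By compactness, $\|\nabla\psi\|\ge2s_0$ on $K'$, with $s_0>0$ independent of $\lambda$. For small $\ell$ we get $\|\nabla(\psi+w)\|\ge s_0$ on $K'$. Hence this gradient has no zero in $U$.

Let $x\ne y$, $z:=y-x$ and $r:=\|z\|$. We have

$$R_\varphi(x,y)=\int_0^r(r-t)\,\nabla^2\varphi(x+tz/r)[z/r,z/r]\,dt.$$

The Hessians are positive everywhere and uniformly positive within distance $1$ of $K'$. Thus

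$$\min\{r^2,r\}\le CR_\varphi(x,y)\ \text{ if }x\in K',\qquad\min\{r^2,1\}\le CR_\varphi(x,y)\ \text{ if }y\in K'. \tag{7}$$

It suffices to prove, for small $\varepsilon$ and $\ell$, that

$$E_{\psi+w}(x,y)-\alpha R_\varphi(x,y)\ge-C(\varepsilon+\ell^{1/2})R_\varphi(x,y). \tag{8}$$

If neither $x$ nor $y$ lies in $\operatorname{supp}w$, this follows from (4). Assume that at least one of them does.

When $x\in K'$, put $e:=\nabla\psi(x)/\|\nabla\psi(x)\|$. Since $\langle v_q,\nabla\psi(q)\rangle=0$,

$$|\langle v_q,e\rangle|\le C\ell\qquad\text{whenever the cube of }q\text{ meets }B(x,\ell). \tag{9}$$

*Case 1: $r\ge\ell$.* If $x\notin\operatorname{supp}w$, then $y\in K'$ and

$$E_{\psi+w}(x,y)-E_\psi(x,y)=w(y)\ge-C\varepsilon\ell^2\ge-C\varepsilon\min\{r^2,1\}.$$

If $x\in\operatorname{supp}w$, then (9) gives

$$|\langle\nabla w(x),e\rangle|\le C\varepsilon(\ell+\ell^3/u)\le C\varepsilon\ell.$$

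Using $\|\nabla(\psi+w)(x)\|\ge\|\nabla\psi(x)\|+\langle\nabla w(x),e\rangle$, we obtain

$$E_{\psi+w}(x,y)-E_\psi(x,y)\ge-C\varepsilon(\ell^2+\ell r)\ge-C\varepsilon\min\{r^2,r\}.$$

In both situations, (4) and (7) yield (8).

*Case 2: $r<\ell$.* Now $[x,y]\subset K'$. Let $e'$ be the unit vector in the direction of $\nabla(\psi+w)(x)$, so that $\|e-e'\|\le C\ell^{1/2}$. Put

$$J:=\|z+re'\|^2/r,\qquad\zeta:=z+re.$$

Then

$$\|\zeta\|^2\le2rJ+C\ell r^2\le C\ell\,(J+r^2). \tag{10}$$

Let $\theta:=\psi-\alpha\varphi$. By (1) and (4), $R_\theta(x,x-te)\ge0$ for all $t>0$. Hence $\nabla^2\theta(x)[e,e]\ge0$, and

$$\nabla^2\theta(x)[z,z]=r^2\nabla^2\theta(x)[e,e]+\nabla^2\theta(x)[\zeta,z-re]\ge-Cr\|\zeta\|.$$

Taylor's formula and (10) give

$$R_\theta(x,y)\ge-C(r\|\zeta\|+r^3)\ge-C\ell^{1/2}(J+r^2).$$

For each cube meeting $[x,y]$, (9) gives $|\langle v_q,z\rangle|\le\|\zeta\|+C\ell r$. By (6) and (10),

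$$|R_w(x,y)|\le C\varepsilon(J+r^2).$$

We apply (1) to $\psi+w$ and find

$$
\begin{aligned}
E_{\psi+w}(x,y)-\alpha R_\varphi(x,y)&=R_\theta(x,y)+R_w(x,y)+\tfrac12\|\nabla(\psi+w)(x)\|\,J\\
&\ge\tfrac12s_0J-C(\varepsilon+\ell^{1/2})(J+r^2).
\end{aligned}
$$

For small $\varepsilon$ and $\ell$, the total coefficient of $J$ is nonnegative. Now (7) gives (8), and (b) is proved.

*Proof of* (c). Consider all functions

$$P(z)=\sum_{N=1}^{2^n}a_N\cos\big(N\langle b_N,z\rangle+\tau_N\big),$$

where $a_N\in[0,1]$, $\|b_N\|=1$, $\tau_N\in[0,2\pi]$, and an index $N_0$ with $a_{N_0}=1$ is marked.

The frequencies $\pm Nb_N$ are pairwise distinct. Hence the derivative of $P$ in the direction $b:=b_{N_0}$ is not identically zero. On some line parallel to $b$, the function $P$ is therefore bounded and nonconstant, so it is not midpoint convex there.

The parameter set is compact, and the functions $P$ have a common Lipschitz constant. A finite covering argument gives $c,L>0$, depending only on $n$, such that each $P$ admits $z_0\in B(0,L)$ and $t\in[-L,L]$ with

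$$P(z+tb)+P(z-tb)-2P(z)\le-3c\qquad\text{for all }z\in B(z_0,c). \tag{11}$$

Let $x\in K$, and choose $q_0\in Q$ with $\chi((x-q_0)/\ell)=1$. Freezing the cutoff functions at $x$ gives

$$|w(x+uz)-\varepsilon\ell^2P(z)|\le C\varepsilon\ell^{5/2}\|z\|$$

for a function $P$ of the above form with $b=v_{q_0}$. Put $x':=x+uz_0$ and $h:=utv_{q_0}$. For small $\ell$, (11) yields

$$w(y+h)+w(y-h)-2w(y)\le-2c\,\varepsilon\ell^2\qquad\text{for }y\in B(x',cu).$$

The segment $[y-h,y+h]$ lies within distance $C\ell$ of $q_0$, and $h$ is orthogonal to every $\nabla(f^0_i+W)(q_0)$. Hence $\Delta_W(y,h)\le C\ell u=C\ell^{5/2}$. For fixed $\varepsilon$ and small $\ell$, this is at most $c\,\varepsilon\ell^2$. Since $\ell^2=u^{4/3}$, (c) follows from (5). $\square$

*Proof of Theorem 3.2.* Take increasing compact sets $K_j$ with union $U$, and put $\alpha_j:=\frac12+2^{-j-1}$. Starting from $W_0=0$, apply Lemma 3.2 with $K=K_j$ to obtain $\alpha_j$-admissible functions $W_j=W_{j-1}+w_j$.

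At step $j$, first choose $\varepsilon_j$ small enough for the lemma and with $C_n\varepsilon_j\le2^{-j}\eta$. Then choose $u_j\le1/j$ so small that, with $A_j:=c\,\varepsilon_ju_j^{4/3}$,

$$j\,\omega(2Lu_j)\le A_j/2,\qquad\sup|w_j|\le2^{-j}A_k/8\quad(k<j).$$

This is possible because $\omega(r)=o(r^{4/3})$ and $\varepsilon_j$ is fixed before $u_j$.

Put $W:=\sum_jw_j$. Then $\|W\|_{1,1/3}\le\eta$. Passing to the limit in (4) gives $E_{f_\lambda}\ge\frac12R_{f^0_\lambda}$, which is positive off the diagonal. Lemma 2.1(ii) proves (i).

By (5), $|\Delta_W-\Delta_{W_j}|\le4\sum_{l>j}\sup|w_l|\le A_j/2$. Thus, for each $x\in U$ and all large $j$, there are $x_j\in B(x,Lu_j)$ and $h_j\in B(0,Lu_j)$ such that

$$\Delta_W(y,h_j)\le-j\,\omega(2Lu_j)\qquad\text{for all }y\in B(x_j,cu_j). \tag{12}$$

In particular, $h_j\ne0$.

Suppose that $f_\lambda$ has an expansion of order $\omega$ at $x$. The affine part cancels in a second difference, so for some $C$ and all large $j$,

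$$-C\omega(2Lu_j)\le f_\lambda(x_j+h_j)+f_\lambda(x_j-h_j)-2f_\lambda(x_j)\le\Delta_W(x_j,h_j).$$

This contradicts (12) and proves (ii).

For (iii), consider the relatively closed sets

$$Z_k:=\{y\in U\mid\Delta_W(y,h)\ge-k\,\omega(\|h\|)\text{ whenever }0<\|h\|\le1/k\}.$$

If $x\in Z_k$, then by (12) the ball $B(x_j,cu_j)$ misses $Z_k$ for all large $j$. Thus $Z_k$ contains no density point of itself, and $Z:=\bigcup_kZ_k$ is a null set.

Let $x\in U$ be a local weakly Pareto solution for $(f_1+\pi,\dots,f_m+\pi)$. For small $h$,

$$\max_i[f_i(x\pm h)-f_i(x)]+\pi(x\pm h)-\pi(x)\ge0.$$

If $\pi$ has an expansion of order $\omega$ at $x$, adding these two inequalities gives $\Delta_W(x,h)\ge-C\omega(\|h\|)$. Hence $x\in Z$. $\square$

**Example 3.1.** Let $e_1,\dots,e_n$ be the standard basis, let $m<n$, and put

$$f_i^0(x):=\sqrt{1+\|x-e_{i+1}\|^2}+x_1.$$

These functions are positive and have positive definite Hessians. Their partial derivatives in $x_1$ are positive, so $U=\mathbb R^n$.

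Theorem 3.2 gives strictly generalized convex objectives, bounded from below, such that no weighted sum has an expansion of order $\omega$ anywhere. Thus no gauge $o(r^{4/3})$ can replace $r^{4/3}$ in Theorem 3.1, even if only one point is required.

For $\omega(r)=r^{4/3}/\log(2+1/r)$, the weighted sums are nowhere twice differentiable. By Alexandrov's theorem [1], none of them is convex, or a difference of convex functions, on any ball.

The construction needs a direction orthogonal to all the gradients. When there is no such direction, the exponent of the convex case returns.

**Theorem 3.3.** *Let $X=\mathbb R^n$, $n\ge2$, and let the data of (VP) be generalized convex. Suppose that $n$ of the data are differentiable at $x_0$ with linearly independent gradients. Then there is a neighborhood $V$ of $x_0$ such that each of the data has an expansion of order $r^2$ at almost every point of $V$.*

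*Proof.* Let $F=(\varphi_1,\dots,\varphi_n)$ consist of these $n$ functions, and put $M:=DF(x_0)$. Choose $0<\delta<1/\|M^{-1}\|$ and an open ball $\mathcal O$ around $-MM^{\mathsf T}(1,\dots,1)^{\mathsf T}$, with $0\notin\mathcal O$, such that

$$-(AA^{\mathsf T})^{-1}v\in\mathbb R^n_+\qquad\text{whenever }\|A-M\|\le\delta\text{ and }v\in\mathcal O.$$

By Lemma 3.1(iii) and the upper semicontinuity of the Clarke subdifferential, $x\mapsto F(x)-Mx$ is $\delta/2$-Lipschitz on an open ball $V$ around $x_0$.

Below we use only two facts: this map is $\delta$-Lipschitz on $V$, and nonnegative combinations of the components of $F$ satisfy (2). Both remain true if $\varphi_1$ is replaced by $\varphi_1+\tau\varphi_0$, where $\varphi_0$ is any of the data and $\tau>0$ is small. By subtraction, it therefore suffices to prove the assertion for $F$.

The map $F$ is bi-Lipschitz from $V$ onto an open set. Let $G$ be its inverse, and put $\Gamma:=DG^{\mathsf T}DG$, which is bounded and defined almost everywhere. We work in an arbitrary open ball contained in $F(V)$.

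*Step 1: monotonicity along lines.* Let $G$ be differentiable at $a$, and let $v\in\mathcal O$. Put $A:=DF(G(a))=DG(a)^{-1}$ and $\lambda:=-(AA^{\mathsf T})^{-1}v\in\mathbb R^n_+$. Then

$$-\langle\lambda,v\rangle=\|A^{-1}v\|^2,\qquad\|A^{\mathsf T}\lambda\|=\|A^{-1}v\|.$$

Applying (2) to $\langle\lambda,F\rangle$ at $G(a)$ and $G(a+tv)$, we get

$$t\,\|DG(a)v\|\le\|G(a+tv)-G(a)\|\qquad(t>0). \tag{13}$$

On almost every line parallel to $v$, the map $G$ is differentiable almost everywhere. On such a line, let $s(t)$ be a primitive of $\|DG(a+tv)v\|$. A chord is no longer than its arc, so (13) gives

$$s'(t)\le\frac{s(t_1)-s(t)}{t_1-t}\qquad\text{for almost every }t<t_1.$$

The quotient on the right thus has a nonnegative derivative in $t$ almost everywhere, and so is nondecreasing. Hence $s$ is convex. It follows that $\langle\Gamma v,v\rangle$ is essentially nondecreasing in the direction $v$.

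*Step 2: an averaged estimate.* Let $\mathbb A\Gamma$ be the vector of coefficients of the cubic form $v\mapsto\partial_v\langle\Gamma v,v\rangle$. By Step 1, the value of this form at each $v\in\mathcal O$ is a nonnegative distribution, and hence a measure. The coefficients are linear combinations of finitely many such values. Therefore $\mathbb A\Gamma$ is a locally finite measure.

To check the null space of $\mathbb A$, put $N:=n(n+1)/2$. For $(v_1,\dots,v_N)$ in a nonempty open set, the functionals $S\mapsto\langle Sv_k,v_k\rangle$ are coordinates on the symmetric matrices. If $\mathbb A\Gamma_0=0$, the $k$-th coordinate of $\Gamma_0$ is annihilated by $\partial_{v_k}$. Hence $\partial_{v_1}\cdots\partial_{v_N}\Gamma_0=0$. By multilinearity this holds for all tuples, so $\Gamma_0$ is a polynomial of degree less than $N$.

Thus Lemma 2.3 applies. Fix a point $a$ where its conclusion holds and $G$ is differentiable.

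*Step 3: a uniform estimate.* Let $r$ be small. By Step 1 and Fubini's theorem, for almost every $b\in B(a,r)$ and almost every $v\in\mathcal O$,

$$\langle\Gamma(b-rv)v,v\rangle\le\langle\Gamma(b)v,v\rangle\le\langle\Gamma(b+rv)v,v\rangle.$$

Consequently,

$$\int_{\mathcal O}|\langle(\Gamma(b)-\Gamma(a))v,v\rangle|\,dv\le Cr^{-n}\int_{B(a,Cr)}\|\Gamma-\Gamma(a)\|=O(r).$$

The left side is a norm of the symmetric matrix $\Gamma(b)-\Gamma(a)$. Therefore

$$\operatorname*{ess\,sup}_{B(a,r)}\|\Gamma-\Gamma(a)\|=O(r). \tag{14}$$

*Step 4: the expansion.* This step is an elementary case of John's rigidity estimate [14]. Put $x:=G(a)$ and

$$H(h):=DG(a)\big(F(x+h)-F(x)\big).$$

Then $H(0)=0$ and $DH(0)=I$. Almost everywhere, $DH(h)=DG(a)DG(b)^{-1}$ with $b=F(x+h)$. By (14), both $H$ and $H^{-1}$ are $(1+O(r))$-Lipschitz on $B(0,2r)$. Polarization gives

$$\langle H(h),H(h')\rangle=\langle h,h'\rangle+O(r^3)\qquad\text{for }h,h'\in B(0,r).$$

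Let $Q_r$ be the matrix with columns $H(re_k)/r$. Then $Q_r^{\mathsf T}Q_r=I+O(r)$ and $Q_r^{\mathsf T}H(h)=h+O(r^2)$. With $S_r:=(Q_r^{\mathsf T})^{-1}$, we obtain

$$H(h)=S_rh+O(r^2)\qquad\text{on }B(0,r).$$

Comparing the radii $r$ and $r/2$ gives $\|S_r-S_{r/2}\|=O(r)$. Since $S_r\to I$ as $r\to0$, summation over dyadic radii yields $\|S_r-I\|=O(r)$. Thus $H(h)=h+O(\|h\|^2)$, which is the required expansion of $F$ at $x$. Finally, $G$ maps null sets to null sets. $\square$

**Remark 3.2.** (i) In Theorem 3.3, $n-1$ independent gradients are not enough. Take $m=n-1$ in Example 3.1. The vectors $\nabla f_i^0(0)=e_1-e_{i+1}/\sqrt2$ are independent, and the perturbed gradients remain so when $\eta$ is small.

(ii) Theorem 3.1 gives a dense set, which may depend on $\varphi$. We do not know whether, in $\mathbb R^n$, the expansion of order $r^{4/3}$ always holds almost everywhere.

(iii) Inequality (2) says that every Clarke subgradient has norm at least the global slope of $\varphi$. See [15] for recent work on local and global slopes.

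## 4 Applications

Let $X=\mathbb R^n$ with $n\ge2$, $T=\emptyset$, and $\xi=(\varepsilon,\dots,\varepsilon)$ with $\varepsilon>0$. The approximate KKT condition of [18] at $\bar x$ becomes

$$0\in\sum_i\lambda_i\partial f_i(\bar x)+\varepsilon B(0,1)\qquad\text{for some }\lambda\in\Lambda. \tag{15}$$

For generalized convex data, [18, Theorem 3.3] deduces from (15) that $\bar x$ is a $\xi$-quasi-weakly Pareto solution. In other words, it is a weakly Pareto solution of

$$\operatorname{Min}_{\mathbb R^m_+}\ (f_1+\pi,\dots,f_m+\pi) \tag{VP$_\pi$}$$

with $\pi=\varepsilon\|\cdot-\bar x\|$.

For convex data one may instead take $\pi=-\langle p,\cdot\rangle$, where $p\in\sum_i\lambda_i\partial f_i(\bar x)$ and $\|p\|\le\varepsilon$. This conclusion implies the previous one. For generalized convex data with $m<n$, even a much weaker form of it can fail.

**Proposition 4.1.** *For $1\le m<n$, there are strictly generalized convex $C^1$ objectives $f_1,\dots,f_m$ on $\mathbb R^n$, bounded from below, such that for every $\varepsilon>0$:*

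(i) *the set of points satisfying (15) has nonempty interior;*

(ii) *almost every such point $\bar x$ fails to be a local weakly Pareto solution of $(\mathrm{VP}_\pi)$ for every $\pi$ that is of class $C^{1,\beta}$ near $\bar x$ for some $\beta>1/3$.*

*Proof.* Use Example 3.1 with $\omega(r)=r^{4/3}/\log(2+1/r)$. Since $f_1$ is bounded from below, Ekeland's principle shows that the open set $\{\|\nabla f_1\|<\varepsilon\}$ is nonempty. Its points satisfy (15).

A $C^{1,\beta}$ function with $\beta>1/3$ has an expansion of order $\omega$. Hence (ii) follows from Theorem 3.2(iii). $\square$

When the gradients span the space, a quadratic perturbation works almost everywhere.

**Proposition 4.2.** *Let $f_1,\dots,f_m$ be generalized convex on $\mathbb R^n$, and let $n$ of them be differentiable at $x_0$ with linearly independent gradients. Then almost every $\bar x$ near $x_0$ that satisfies (15) is a local weakly Pareto solution of $(\mathrm{VP}_\pi)$ for a quadratic polynomial $\pi$ with $\|\nabla\pi(\bar x)\|\le\varepsilon$.*

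*Proof.* By Theorem 3.3, we may assume that every $f_i$ has an expansion of order $r^2$ at $\bar x$. By Lemma 3.1(iii), condition (15) says that $p:=\nabla f_\lambda(\bar x)$ has norm at most $\varepsilon$. Put

$$\pi(x):=-\langle p,x-\bar x\rangle+C\|x-\bar x\|^2.$$

For large $C$, the point $\bar x$ is a local minimizer of $f_\lambda+\pi$. It is therefore a local weakly Pareto solution of $(\mathrm{VP}_\pi)$. $\square$

## References

1. Alexandrov, A.D.: Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. Leningrad State Univ. Ann. Math. Ser. 6, 3–35 (1939)
2. Aronsson, G.: On certain singular solutions of the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$. Manuscripta Math. 47, 133–151 (1984)
3. Chuong, T.D., Kim, D.S.: Nonsmooth semi-infinite multiobjective optimization problems. J. Optim. Theory Appl. 160, 748–762 (2014)
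4. Chuong, T.D., Kim, D.S.: Approximate solutions of multiobjective optimization problems. Positivity 20, 187–207 (2016)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R.: Nonsmooth Analysis and Control Theory. Springer, New York (1998)
7. Crandall, M.G., Evans, L.C.: A remark on infinity harmonic functions. Electron. J. Differ. Equ. Conf. 6, 123–129 (2001)
8. Crandall, M.G., Evans, L.C., Gariepy, R.F.: Optimal Lipschitz extensions and the infinity Laplacian. Calc. Var. Partial Differential Equations 13, 123–139 (2001)
9. De Lellis, C., Székelyhidi, L.: Dissipative continuous Euler flows. Invent. Math. 193, 377–407 (2013)
10. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324–353 (1974)
11. Fabian, M.: Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces. Proc. London Math. Soc. 51, 113–126 (1985)
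12. Gmeineder, F., Raiţă, B.: On critical $L^p$-differentiability of BD-maps. Rev. Mat. Iberoam. 35, 2071–2078 (2019)
13. Hanson, M.A.: On sufficiency of the Kuhn–Tucker conditions. J. Math. Anal. Appl. 80, 545–550 (1981)
14. John, F.: Rotation and strain. Comm. Pure Appl. Math. 14, 391–413 (1961)
15. Ivanov, M., Zlateva, N.: Slopes and Moreau–Rockafellar theorem. arXiv:2309.03505 (2023)
16. Nash, J.: $C^1$ isometric imbeddings. Ann. of Math. 60, 383–396 (1954)
17. Nishioka, A.: Revisiting invex functions: explicit kernel constructions and characterizations. arXiv:2510.05523 (2025)
18. Son, T.Q., Tuyen, N.V., Wen, C.-F.: Optimality conditions for approximate Pareto solutions of a nonsmooth vector optimization problem with an infinite number of constraints. arXiv preprint (August 2018)
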